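# Exact Convex-Cost Flows and Tensions in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize a sum of arbitrary convex arc costs exactly, over either the integral circulations or the integral potential differences of a directed graph with $m$ arcs. Each cost is real-valued and is given by an evaluation oracle on an integer interval that lies in $[-U,U]$ and contains $0$. The algorithm is Monte Carlo and uses $m^{1+o(1)}\log U\log\log U$ oracle calls and real arithmetic operations, whatever the magnitude or smoothness of the costs. It keeps one log-concave density per arc, and its potential is the negative log-likelihood of an unknown optimum.

## 1 Introduction

Chen et al. [CKL+22] solve minimum-cost flow with polynomially bounded integral data in almost-linear time, and Wice [Wic26] reaches near-linear expected time. The note [Log26], building on [VDBCK+24, LW26], obtains maximum flow by minimizing one convex function of potential differences, with slopes capped to keep them polynomial. The convex-cost theorem of [CKL+22] has a similar restriction: it assumes self-concordant barriers and quasi-polynomial bounds, and it controls only the objective value. This says little about arcs whose cost is exponentially smaller than the rest, as happens for $|x|^p$ with large $p$.

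The classical theory needs only an evaluation oracle. Minoux [Min86] finds an exact convex-cost flow with $O(m\log U)$ shortest-path computations. Ahuja, Hochbaum and Orlin [AHO03] solve the potential version on $n$ vertices in $O(nm\log(n^2/m)\log(nU))$ time; see also [HS90, KM97]. We know of no bound below order $mn$ in this model. Hair et al. [HLLZ26] recently obtained almost-linear time for shortest paths with real weights. Here we treat both convex problems in full.

For an arc $e=(u,v)$ put $(By)_e=y_u-y_v$. The *circulations* are $\ker B^\top$ and the *tensions* are $\operatorname{im}B$.

**Theorem 1.** *Let $X$ be the space of circulations or the space of tensions of a directed graph with $m$ arcs, and let $U\ge4$. For each arc let $I_e\subseteq[-U,U]$ be an integer interval containing $0$, and let $\varphi_e:I_e\to\mathbb R$ be convex and given by an evaluation oracle. A randomized algorithm finds, with probability at least $1-\delta$, an exact solution of*

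$$\min\Big\{\sum_e\varphi_e(x_e):x\in X,\ x_e\in I_e\text{ for all }e\Big\}\tag{1}$$

*in $m^{1+o(1)}\log U\,\log(\delta^{-1}\log U)$ operations.*

An operation is an oracle call, a random bit, a comparison, or one of $+,-,\times,\div$ on reals. We make no claim about bit complexity, and the algorithm returns no dual certificate. Some dependence on $U$ is unavoidable [Hoc94]. The condition $0\in I_e$ says that a feasible point is known and has been subtracted. An ordinary flow computation finds one, so prescribed demands are allowed. Vertex costs are modeled by arcs to a root.

**Corollary 2.** *Suppose instead that the $I_e\ni0$ are closed real intervals in $[-U,U]$ and the $\varphi_e$ are continuous and convex. For $0<\alpha<1$, the same bound with $mU/\alpha$ in place of $U$ gives a feasible point within $\alpha$ of a minimizer in every coordinate.*

For example, given an oracle for powers, this covers graph $p$-Laplacians with a bound independent of $p$ and of the edge weights. Theorem 1 likewise covers the decreasingly minimal integral flows of Frank and Murota [FM19].

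Several ingredients are borrowed. Our update is the exponential-weights rule, which for linear losses corresponds to the entropic barrier [BE15]. The direction lemma and the cap on slopes adapt those of [Log26]. Sampling one arc of a cut appears in [Wic26], fixing variables as the scale falls goes back to Tardos [Tar85], and periodically rebuilt levels appear in [CKL+22]. The main point here is a step count that does not depend on how many cost scales are traversed.

Section 2 handles $U\le m$, and Section 3 reduces the general case to it.

## 2 Main proof

Assume $I_e\subseteq[-m,m]$, and solve loops separately. By adding arcs with $I_e=\{0\}$, we may assume that $m$ is large, the graph is connected, and $|V|\le m$. For tensions we may also assume bounded degree, by replacing each vertex with a path of such arcs.

Let $Z=X^\perp$ and extend each $\varphi_e$ piecewise linearly. By total unimodularity and linear programming duality, there are an integral optimum $x^\star$ and a vector $z^\star\in Z$ with $z^\star_e\in\partial\varphi_e(x^\star_e)$. Fix such a pair for the analysis.

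We use the usual decomposition into cycles or cuts. Every vector of $X$ or $Z$ is a positive combination of at most $m$ vectors of the same space, each with entries in $\{0,\pm1\}$ and with signs agreeing with its own. The coefficients are integers if the vector is integral.

Set
$$\tau=m^{-3},\qquad \omega=m^{-30},\qquad P=m^{10}.$$
Two further parameters $\varepsilon\le\gamma\le1/60$, both $m^{-o(1)}$ and tending to zero, are fixed later.

An arc is *live* or *frozen*. Initially the arcs with $I_e=\{0\}$ are frozen, with $x_e=0$. A live arc has a log-concave density $p_e$ on the convex hull of $I_e$, initially uniform. Let $\bar x_e$ be its mean and $\sigma_e$ its mean absolute deviation, and let $\mathbb E_e$ denote expectation over $\xi\sim p_e$. We store multiples $x_e,w_e$ of $\omega$ with
$$w_e\le\sigma_e\le2w_e,\qquad |x_e-\bar x_e|\le\varepsilon w_e.$$

An *update* of $e$ multiplies $p_e(\xi)$ by $\exp(-\varepsilon\ell(\xi))$, renormalizes, and recomputes $x_e,w_e$. The loss $\ell$ is one of
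$$\pm\frac{\xi-x_e}{w_e}\quad\text{(linear)},\qquad \frac{|\xi-x_e|}{w_e}\quad\text{(shrinking)}.$$
If the new $w_e$ is below $\tau$, we freeze the arc and round $x_e$ to the nearest integer. Frozen arcs have $w_e=\omega$ and are never updated.

**Lemma 3 (Scalar estimates).** *There is an absolute constant $C$ such that*
$$p_e(\xi)\le\frac C{\sigma_e}\exp\Big(-\frac{|\xi-\bar x_e|}{C\sigma_e}\Big).$$
*An update lowers $\sigma_e$ by at most a factor $C$, and changes $-\log p_e(x^\star_e)$ by at most*
$$-\varepsilon\big(\mathbb E_e\ell-\ell(x^\star_e)\big)+C\varepsilon^2.\tag{2}$$

*Proof.* Let $p_e$ attain its maximum $M$ at $\xi_0$. The set where $p_e\ge M/\mathrm e$ has length at most $\mathrm e/M$, so log-concavity gives $p_e(\xi)\le M\exp(1-M|\xi-\xi_0|/\mathrm e)$. Hence $\sigma_e$ and $|\bar x_e-\xi_0|$ are $O(1/M)$. Also $p_e\le M$ gives $\sigma_e\ge1/(4M)$. This proves the first claim.

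It follows that $\mathbb E_e\exp(-\varepsilon\ell)=1-\varepsilon\mathbb E_e\ell+O(\varepsilon^2)$, which gives (2). It also follows that the new density has maximum $O(1/\sigma_e)$, which bounds the drop in $\sigma_e$. □

The potential is
$$\Phi=\sum_e\log\frac{C^2}{\tau\,p_e(x_e^\star)},$$
summed over the initially live arcs, with a frozen arc keeping its last density. Initially $\Phi=O(m\log m)$. Since $\sigma_e\ge\tau/C$ always, each term is at least $|x_e^\star-\bar x_e|/(C\sigma_e)\ge0$. Thus, while $\Phi\le m^2$, every arc is frozen at exactly $x^\star_e$. We stop the analysis if $\Phi$ exceeds $m^2$, or after $m^2$ rounds of the algorithm.

An update takes $m^{o(1)}$ time. Up to a constant, $-\log p_e$ is piecewise linear with polynomially bounded slopes, and we keep it in a search tree. Binary search finds the mode and the order of $\sigma_e$. By Lemma 3, a Riemann sum with $\operatorname{poly}(1/\varepsilon)$ terms then gives $x_e$ and $w_e$.

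**Slopes.** Write $\|v\|_1=\sum|v_e|$ and $\|v\|_w=\sum w_e|v_e|$, both summed over live arcs only. Write $v\equiv v'$ if $v-v'$ agrees with a vector of $Z$ on the live arcs. Discarding the cycles or cuts that use only frozen arcs shows that

$$z\equiv0\ \Longrightarrow\ z\text{ agrees on live arcs with some }z'\in Z\text{ having }\max_e|z'_e|\le\|z\|_1.\tag{3}$$

For a live arc, the points $x_e\pm w_e/8$ are interior to its interval, because $\mathbb E_e[\xi-\bar x_e]_+=\mathbb E_e[\bar x_e-\xi]_+\ge w_e/2$. Four oracle calls give subgradients $c_e^-\le c_e^+$ at these points. By monotonicity,

$$(c_e^\pm-z_e^\star)\,(x_e\pm w_e/8-x^\star_e)\ge0.\tag{4}$$

This inequality survives clipping $c_e^\pm$ to any interval that contains $z^\star_e$. It is the only property of the slopes that we use, besides $c_e^-\le c_e^+$. Put
$$c=\frac{c^++c^-}2,\qquad b=\frac{c^+-c^-}2,\qquad \Delta=\|c-z^\star\|_w+\|b\|_w,$$
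and
$$g(v)=\sum_{e\text{ live}}\Big(v_e(\bar x_e-x_e^\star)+b_e\big(\mathbb E_e|\xi-x_e|-|x^\star_e-x_e|\big)\Big).$$
Call $x$ *nearly feasible* if $|x^\top z|\le\gamma\sum_{e\in E}w_e|z_e|$ for all $z\in Z$.

**Lemma 4 (Direction and range).** *If $x$ is nearly feasible and $v\equiv c-q$, then*
$$g(v)\ge\frac\Delta{20}-3\gamma\|v\|_w-3m\|q\|_1.\tag{5}$$
*Consequently every live arc satisfies*
$$|c_e-z_e^\star|+b_e\le60m^7\big(\|v\|_w+\|b\|_w+\|q\|_1\big).\tag{6}$$

*Pro of.* Fix a live arc and drop its index. Put $s=c-z^\star$, $t=x^\star-x$ and $h=w/8$. We claim that
$$st+b|t|\le(3b-|s|)h.$$
If $s>b$, then (4) gives $t\le-h$, so the left side is at most $-(s-b)h$. The case $s<-b$ is symmetric. If $|s|\le b$, the left side is $\max\{(s+b)t,(s-b)t\}$, which (4) bounds by $(b+|s|)h$. This proves the claim.

The contribution of this arc to $g(c-z^\star)$ is therefore at least
$$-\varepsilon w|s|+(1-\varepsilon)wb-(3b-|s|)w/8\ \ge\ w(|s|+b)/10.$$
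Hence $g(c-z^\star)\ge\Delta/10$.

Now let $z=v-(c-z^\star)+q\equiv0$, and take $z'$ from (3). We have $z'^\top x^\star=0$, and $x=x^\star$ on frozen arcs. Since $m\omega\le\tau$, near feasibility gives
$$\Big|\sum_{e\text{ live}}z_e(\bar x_e-x_e^\star)\Big|\le(2\gamma+\varepsilon)\|z\|_w\le3\gamma\big(\|v\|_w+\Delta+m\|q\|_1\big).$$
The term in $q$ contributes at most $2m\|q\|_1$. Adding these estimates proves (5).

Finally, $g(v)\le2m(\|v\|_1+\|b\|_1)\le2m^4(\|v\|_w+\|b\|_w)$, and $|c_e-z_e^\star|+b_e\le\Delta/\tau$. Together with (5), these give (6). □

So the algorithm has two ways to lower $\Phi$. If $x$ is not nearly feasible, it samples an arc from a violated cycle or cut. Otherwise it samples from $b$ and from a vector $v$ equivalent to the slopes. By (5), the second option works when $\|v\|_w$ is not much larger than $\Delta$. Our task is to maintain such a $v$ without spending $m$ operations per cost scale.

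**Black boxes.** We restate three results in the form needed here. Lengths, weights and gradients are polynomially bounded $O(\log m)$-bit numbers, and lengths and weights are at least inverse polynomial. They change one arc at a time. The dynamic structures are deterministic. For some $\kappa_0=m^{o(1)}$, they take $m\kappa_0$ time to initialize and $\kappa_0$ amortized time per change. We restart them after every $m$ changes.

**Theorem 5 ([CKL+24, Sections 3 and 6]).** *In a bounded-degree graph with lengths $w$, each of the following can be maintained along with an explicit forest. The forest has at most $\kappa_0$ copies of each vertex. Each of its edges is a copy of an arc, or has length zero and joins copies of one vertex.*

1. *Given arc gradients $x$ and a threshold $\gamma$, the structure either certifies $|x^\top z|\le\gamma\sum_ew_e|z_e|$ for all circulations $z$, or returns a closed walk whose ratio of gradient to length is at least $\gamma/\kappa_0$. The walk is given as at most $\kappa_0$ forest paths and single arcs.*
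2. *Given a radius $\varrho$, the structure marks some forest nodes. Marked nodes of one tree are within forest distance $\kappa_0\varrho$. Any two vertices within distance $\varrho$ have marked copies in a common tree.*

**Theorem 6 ([VDBCK+24, Sections 4 and 5.1]).** *In a graph with weights $w$, one can maintain an explicit tree $T$ containing $V$, with weights $w_T$ and hop diameter at most $\kappa_0$, such that for all disjoint $S,S'\subseteq V$,*
$$\operatorname{mincut}_G(S,S')\le\operatorname{mincut}_T(S,S')\le\kappa_0\operatorname{mincut}_G(S,S').$$
*Let $S_a\subseteq V$ be one side of the tree edge $a$. Given a vertex gradient $d\perp\mathbf 1$, one can also maintain:*

1. *a tree edge maximizing $|d(S_a)|/w_T(a)$;*
2. *an acyclic digraph whose sinks are the arcs of $G$, in which at most $\kappa_0$ paths end at any node. Each tree edge $a$ has a node that reaches every arc crossing $S_a$, and the arcs it reaches have total weight at most $\kappa_0w_T(a)$.*

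**Theorem 7 ([Wic26, Theorem 2.1]).** *A minimum-cost flow instance of size $k$, with integral data at most $W$, can be solved together with optimal vertex prices in $k\log^{O(1)}(k+W)$ expected time.*

A *sampler of mass $A$ for $v$* returns either nothing or an arc with a sign. For each live $e$, the probability of $(e,+)$ minus that of $(e,-)$ must equal $w_ev_e/A$. In particular $\|v\|_w\le A$.

A *description* of a vector $r$ lists the nonzero entries of $r$ in the circulation problem, and those of $B^\top r$ in the tension problem. Either list determines $r$ modulo $Z$.

**Lemma 8 (Samplers).** *For some $\kappa=m^{o(1)}$, the following structures can be maintained with $m^{o(1)}$ amortized time per changed arc. Each draw takes $m^{o(1)}$ time.*

1. *(Separation.) Either certify that $x$ is nearly feasible, or provide a sampler of mass $A$ for some $z\in Z$ with $x^\top z\ge\gamma A/\kappa$.*
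2. *(Routing.) Given a description of $r$ with $k$ entries, each at most $m^{20}$ in absolute value, find in $k\,m^{o(1)}$ amortized expected time an implicit $v\equiv r$ and a sampler for it of mass*
$$A\le\kappa\Big(\min_{v'\equiv r}\|v'\|_w+m^{-3}\Big).$$
*An empty description gives $A=0$. Until the structure is next changed, any entry $v_e$ can be evaluated in $m^{o(1)}$ time.*

*Proof.* In part 2 we may optimize over $r+Z$, counting frozen arcs with weight $\omega$. Indeed, $r$ has a representative with total absolute value at most $m^{22}$. By (3), this change raises the minimum by at most a factor $2$ and an additive $m^{-4}$.

*Tensions.* Here $Z$ consists of circulations. Dynamic trees [ST83] draw an edge of a forest path in proportion to its length, so part 1 follows from Theorem 5(1).

For part 2, use Theorem 5(2) at the $O(\log m)$ relevant radii that are powers of two. Call the $k$ vertices with nonzero demand terminals. In every tree that contains marked copies of terminals, join those copies by a star centered at one of them, using forest distances as lengths. The resulting graph on the terminals has $k\,m^{o(1)}$ edges and preserves their distances within a factor $4\kappa_0$.

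Round the demands to a fine inverse-polynomial grid, keeping their sum zero. Solve the transshipment problem on this graph by Theorem 7, and route the rounding error along a spanning tree. Let $v$ be the corresponding sum of forest paths. To draw, choose a path in proportion to flow times length, and then an edge of that path. Path additions in the dynamic trees give $v_e$.

*Circulations.* Here $Z$ consists of tensions. At each node of the acyclic digraph in Theorem 6, maintain the sum of the sink weights over all paths leaving that node. For a tree edge $a$, this sum $W(a)$ is at most $\kappa_0^2w_T(a)$. Draw a path from $a$ in proportion to its sink weight. If the sink crosses $S_a$, accept it with probability one over the number of paths from $a$ to it. This is a sampler of mass $W(a)$ for $B\mathbf 1_{S_a}$.

For part 1, take $d=B^\top x$. If some tree edge has ratio above $\gamma/\kappa_0$, return its sampler with the appropriate sign. Otherwise $T$ routes $d$ with congestion at most $\gamma/\kappa_0$, so $|d(S)|\le\gamma w(\partial S)$ for every $S$. Integrating over level sets shows that $x$ is nearly feasible.

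For part 2, lower the weights on $\operatorname{supp}r$ to $\omega$ inside the structure until the next query. The endpoints of these arcs span a subtree with $O(k\kappa_0)$ edges. Over potentials $\pi$ on this subtree, minimize
$$\sum_{e\in\operatorname{supp}r}w_e|r_e-(B\pi)_e|+\sum_{a=\{i,j\}}w_T(a)|\pi_i-\pi_j|,$$
using the true weights in the first sum. This is the dual of a minimum-cost circulation problem. After rounding, Theorem 7 solves it up to negligible additive error.

Any potential on $V$ extends to $T$ with weighted variation at most $\kappa_0$ times its weighted variation in the stored graph. To see this, separate each level set from its complement by the inclusion-minimal minimum cut of $T$; these cuts are nested by submodularity. So the small problem has value at most $\kappa_0$ times the desired minimum, apart from the negligible $\omega$ terms.

Extend $\pi$ constantly over the hanging subtrees and put $v=r-B\pi$. Sample $\operatorname{supp}r$ directly. Sample the other arcs through the tree edges $a=\{i,j\}$, with masses $|\pi_i-\pi_j|W(a)$, discarding draws that land in $\operatorname{supp}r$. An entry of $\pi$ is found by following a tree path. □

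**Sparse descriptions.** Routing is fast only when its input is short. We next show that, at any one scale, the slopes have a short description on average. For circulations this needs a random tree. The *load* of an edge of a spanning tree is the total weight of the graph edges whose tree paths use it. Other edges have load zero.

**Lemma 9 (Random forests).** *In an unweighted multigraph with $k\le m$ edges, one can sample in $k\,m^{o(1)}$ time a spanning forest in which every edge has expected load $m^{o(1)}$.*

*Proof.* We use the recursion of Mądry [Mad10]. Consider a connected graph on $n$ vertices with weights at least $1$ and polynomial total weight, and put $t=2^{\sqrt{\log m}}$. In this proof $\widetilde O$ hides powers of $\log m$.

First sparsify to $\widetilde O(n)$ edges [BK15]. Expected weights are preserved, and all cuts are preserved within a factor $2$ except with negligible probability. Next, [Mad10, Section 5] gives in $\widetilde O(tn)$ time a random spanning tree $T$ and a set $F\subseteq T$ of $\widetilde O(n/t)$ edges. For every edge $e$, the expectation of $\operatorname{load}_T(e)\,\mathbf 1[e\notin F]$ is $\widetilde O(1)$ times its weight.

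Mark the endpoints of $F$. In each component of $T\setminus F$, also mark the branch vertices of the subtree joining the marks. On each path between consecutive marks, delete an edge of least load. This leaves $O(|F|)+1$ trees, each rooted at its unique mark, or arbitrarily if $F$ is empty. Let $Y$ be the set of descendants of a remaining edge $e$. The only edges of $T$ leaving $Y$ are $e$ and at most one deleted edge of no larger load. Hence $\partial Y$ has weight at most $2\operatorname{load}_T(e)$.

Contract the trees, recursively draw a tree $T'$ with expected relative load at most $\alpha'$, and return the union. Edges of $T'$ keep their loads. A tree path through $e$ as above either belongs to an edge of $\partial Y$ or uses an edge of $T'\cap\partial Y$. So $e$ has expected load at most $2(1+\alpha')\operatorname{load}_T(e)$.

Each level of the recursion thus loses a factor $\widetilde O(1)$, and there are $O(\sqrt{\log m})$ levels. □

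Given a scale $\mu>0$, call a number *active* if its absolute value exceeds $\mu/m^6$.

**Lemma 10 (Descriptions).** *There is a structure that keeps at most $m$ real labels, which change only at arc updates and at calls. Suppose that $\mu$ at least halves from call to call, and that $|c_e-z_e^\star|\le P\mu$ on the live arcs at each call.*

*Each call returns a description of a vector $r$, with entries at most $m^{12}\mu$ in absolute value. The description is empty if the call leaves no label active. Moreover $r\equiv c-q$, where $\|q\|_1$ is at most $m^2$ times the largest absolute value of an inactive label.*

*If there are $N$ arc updates, then each of the following has expectation at most $m^{o(1)}(m+\mathbb EN)$: the total size of the descriptions, the number of calls that begin with an active label, and the total time beyond $O(\log m)$ per call.*

*Proof. Tensions.* Keep the components of the frozen subgraph in a union-find structure. The label of a component is the net outflow of $c$ along live arcs. Since $z^\star$ is a circulation, this is also the net outflow of $c-z^\star$, so it is at most $mP\mu$ in absolute value at a call. An update changes $O(1)$ labels, and an unchanged label is active at $O(\log m)$ calls.

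Use a heap to list the active labels. Place each at a vertex of its component, and balance their sum at an arbitrary vertex. The omitted demand can be routed on a spanning tree, which gives $q$.

*Circulations.* The labels are the live entries of a vector $u\equiv c$. When $c_e$ changes, $u_e$ changes by the same amount. For a parameter $Q$, put $m_i=m/Q^i$, and let $J$ be the first index with $m_J<1$. Keep sets
$$E=F_0\supseteq F_1\supseteq\dots\supseteq F_J,$$
all but $F_0$ initially empty. An arc joins all of them when it is updated, or when its label is active at the beginning of a call.

If $F_J\ne\emptyset$, the call takes the least $i$ with $|F_{i+1}|>m_{i+1}$ and performs an *$i$-reset*:

1. Contract the live arcs outside $F_i$, and apply Lemma 9 to the live arcs of $F_i$.
2. Subtract from $u$ a tension of the contracted graph that makes $u$ vanish on the sampled forest.
3. Replace each $F_j$ with $j>i$ by the set of arcs whose labels are now active.

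The call returns the active labels. We have $|F_i|\le m_i$, so with dynamic connectivity [HLT01] for the complement of each $F_i$, a reset takes $m_i\,m^{o(1)}$ amortized time.

After a reset, each live arc of $F_i$ outside the forest closes a cycle whose other arcs have zero or inactive labels. The signed sum of $u$ around this cycle equals that of $c-z^\star$. This gives the bound on the entries.

It remains to count resets. For one reset, let $k(\theta)$ be the least number of arcs whose removal from the contracted graph leaves the labels within $\theta/m$ of a tension, in maximum norm. An arc whose new label exceeds $\theta$ in absolute value has a removed arc on its fundamental cycle. By Lemma 9, the expected number of such arcs is $m^{o(1)}k(\theta)$.

For each power of two up to $2m$, apply Markov's inequality at the least $\theta$ for which $k(\theta)$ is at most that power. With probability at least $1/2$, the reset is then *good*: for every $\theta$, at most $\kappa_1k(\theta)$ new labels exceed $\theta$ in absolute value. Here $\kappa_1=m^{o(1)}$ does not depend on $Q$.

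An *$i$-period* is a maximal run of calls with no $j$-reset for $j<i$. During it, $F_i$ only grows and has size at most $m_i$. So the components formed by the live arcs outside $F_i$ only split. Say that an end of an arc of $F_i$ *moves* when $\lfloor\log_2|K|\rfloor$ drops for its component $K$. An *event* is an update, an addition to $F_i$, or a move. Apart from updates, a period has $O(m_i\log m)$ events.

Consider consecutive $i$-resets at calls $a<a'$, the first of them good. Suppose their period also contains call $a''=a'+\lceil20\log_2m\rceil$. Put $\theta=\mu_{a'}/m^6$. At the start of call $a'$, the set $F_{i+1}$ has more than $m_{i+1}$ members. Each of them has had an event since $a$, or received a label exceeding $\theta$ in absolute value at $a$. We claim that $k(\theta)$, for the reset at $a$, is at most the number of events between $a$ and $a''$.

At call $a''$, the labels are within $P\mu_{a''}$ of some tension $By$. Arcs outside $F_i$ are inactive, so $y$ varies by at most $m(P+1)\mu_{a''}$ on each current component. The potentials subtracted since $a$ are constant on these components. Add them back to $y$. Give each vertex of the contracted graph at $a$ a value of $y$ from the current component that holds more than half of its vertices, if there is one. Every arc with no event then has its label from call $a$ within $3m(P+1)\mu_{a''}\le\theta/m$ of the resulting tension. This proves the claim.

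Hence at least $m_{i+1}/(1+\kappa_1)$ events occur between $a$ and $a''$. Each event lies in $O(\log m)$ such windows, and only $O(\log m)$ resets per period have no window. Let $n_i$ be the number of $i$-resets. At least half of them are good in expectation, and there are at most $1+\sum_{j<i}n_j$ periods. Therefore
$$m_i\,\mathbb En_i\le\kappa_2Q\,(m+\mathbb EN)+\kappa_2\sum_{j<i}m_j\,\mathbb En_j,$$
with $\kappa_2=m^{o(1)}\ge2$ independent of $Q$. It follows that
$$\sum_im_i\,\mathbb En_i\le(1+\kappa_2)^JQ\,(m+\mathbb EN).$$
Take $Q=\exp\sqrt{\log m\log\kappa_2}$, so that $(1+\kappa_2)^JQ=m^{o(1)}$. A call that begins with an active label performs an $i$-reset for some $i$ and returns at most $m_i$ entries. All three bounds follow. □

**Implementation.** Take $\kappa\ge\log m$ in Lemma 8, and set
$$R=\Big\lceil\sqrt{\tfrac{\log m}{\log\kappa}}\Big\rceil,\quad \Gamma=m^{14/R},\quad \gamma=\frac{(8\kappa)^{-R}}{1200\kappa},\quad \lambda=\frac\gamma\kappa,\quad \varepsilon=\frac\lambda{2C+2}.$$
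Then $\Gamma$ and $1/\varepsilon$ are $m^{o(1)}$. We keep one separation structure, and $R+1$ routing structures called *levels* $0,\dots,R$. A level is told of weight changes only when it is about to be built.

A *separation round* draws from the sampler of Lemma 8(1) and, if a live arc is returned, applies the linear update with the drawn sign. Begin with such rounds until $x$ is nearly feasible. Then compute the slopes, put $\mu=1+\|c\|_w+\|b\|_w$, and open the first phase.

*Opening a phase.* Halve $\mu$ and call Lemma 10 to get $r$. If no label is left active, let $\theta$ be the largest absolute value among the labels and the $b_e$, and replace $\mu$ by $\min\{\mu,m^6\theta\}$. If $\theta=0$, finish as described below. Otherwise record $c^\circ=c$ and build level $0$.

During the phase, recompute the slopes of an arc whenever it is updated, and clip them to $[c^\circ_e-P\mu,\ c_e^\circ+P\mu]$. The snapshot $c^\circ$ is stored lazily. We have $r\equiv c^\circ-q$ with $\|q\|_1\le\mu/m^4$.

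*Building a level.* Routing inputs are divided by $\mu$, and outputs are multiplied back. Let $A_j$ be the mass of level $j$ in these units, and put $A=\sum_jA_j$.

Level $0$ routes $r+c-c^\circ$. Call its output $\hat v^0$. For $j\ge1$, let $S_j$ be the set of arcs updated since level $j-1$ was built, and let $c'$ be the value of $c$ at that time. Level $j$ routes the restriction of
$$\hat v^{j-1}+c-c'$$
to the live arcs of $S_j$. Define $\hat v^j$ as the output plus the vector $\hat v^{j-1}$ with its entries on $S_j$ erased. Building a level also builds all deeper levels, with empty inputs.

By induction, $\hat v^j\equiv c-q$ when level $j$ is built. An entry of $\hat v^j$ is a sum of at most $R+1$ evaluations, so building level $j\ge1$ takes $(1+|S_j|)\,m^{o(1)}$ amortized expected time.

*Rounds.* If the separation structure offers a sampler, do a separation round. Otherwise build level $R$, and then perform one of the following actions, chosen with probability proportional to its rate.

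- **(a)** For $0\le j\le R$, at rate $A_j$: draw from level $j$. If the arc is live and has not been updated since level $j$ was built, apply the signed linear update.
- **(b)** For each live $e$, at rate $w_eb_e/\mu$: apply the shrinking update to $e$.
- **(c)** For $1\le j<R$ with $S_{j+1}\ne\emptyset$, at rate $\Gamma^j$: build level $j$.
- **(d)** At rate $1$: build level $0$ and test whether $A_0+\|b\|_w/\mu\le m^2$. If so, open a new phase.

A sum tree over the rates makes this choice in $m^{o(1)}$ expected time.

*The cap is valid.* We claim that whenever a phase is opened,
$$|c_e-z^\star_e|+b_e\le P\mu\qquad\text{for all live }e,\tag{7}$$
both after $\mu$ is halved and after it is lowered further. For the halving, apply (6) with $v=c$ in the first phase and with $v=\hat v^0$ after a passed test. Its right side is $O(m^9)\mu$. If $\mu$ is lowered further, then $r=0$ and $\|b\|_w\le\mu$, so (6) applies with $v=0$. Inductively, clipping preserves (4), and the hypotheses of Lemma 10 hold.

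*Finishing.* If $\theta=0$, then $c\equiv0$ and $b=0$, so (6) gives $c_e=z_e^\star$ on every live arc. Binary search finds the interval of minimizers of $\varphi_e(\xi)-c_e\xi$. By Theorem 7, find an integral point of $X$ that lies in these intervals and has the frozen values. One exists, namely $x^\star$. Any such point minimizes $\varphi_e(\xi)-z_e^\star\xi$ on every arc and is orthogonal to $z^\star$, so it solves (1).

*Masses.* Put $D=\Delta/\mu$ and $\nu=m^{-2}$. The input of level $j$ is equivalent to $c-z^\star-q$ minus the part of $\hat v^{j-1}$ outside $S_j$. Weights outside $S_j$ have not changed, so that part has norm at most $\mu\sum_{i<j}A_i$. By Lemma 8, a freshly built level therefore satisfies
$$A_j\le\kappa\Big(D+\sum_{i<j}A_i+\nu\Big).\tag{8}$$
By (7) and clipping, $D\le3m^{12}$ at all times. Hence $A\le m^{13}$, and all routing inputs are in range. The total rate $\Lambda$ of the actions satisfies $1\le\Lambda\le\Gamma^R$. Also, by (8), the test in (d) can fail only if $D\ge m$.

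The masses may be stale, so $A$ need not be comparable to the current $D$. The rates in (c) and (d) make it comparable on average. To prove this, put
$$\beta_j=\frac{\varepsilon\,(8\kappa)^{-j}}{120\kappa},\qquad \eta=\frac{\varepsilon\lambda}{2(\Gamma R+2)},$$
and extend the potential to
$$\Psi=\Phi+\Theta+\eta L,\qquad \Theta=\sum_{j<R}\frac{\beta_jA_j}{\Gamma^j},\qquad L=\Gamma\sum_{j=1}^R|S_j|.$$
Before the first phase, $\Theta=L=0$. The first opening gives $A_0=O(\kappa)$ and hence raises $\Theta$ by at most $1$.

Charge one unit of *work* to a separation round and to each of (a) and (b). Charge $|S_j|$ to a build of level $j\ge1$, and $m$ to a failed test.

**Lemma 11 (Progress).** *In every round, the change in $\Psi$ plus $\eta$ times the work has conditional expectation at most $2\varepsilon\nu$.*

*Proof.* In a separation round, $z^\top x^\star=0$ and $x=x^\star$ on frozen arcs. So the expectation of $\mathbb E_e\ell-\ell(x_e^\star)$ is at least $\lambda-\varepsilon$. By (2), $\Phi$ falls by at least $\varepsilon\lambda/2$ in expectation. The work and the increase in $L$ total at most $\Gamma R+1$, and $\Theta$ is unchanged. This settles separation rounds.

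For any other round, condition on the state after level $R$ is built. We bound $\Lambda$ times the expected change of each term.

*The term $\Phi$.* The entry $\hat v^R_e$ is the sum of the outputs of the levels built since $e$ was last updated. Thus the draws in (a) together form a sampler for $\hat v^R$, and $\|\hat v^R\|_w\le\mu A$. The rates in (b) sum to at most $D$. By (2) and (5), the contribution is at most
$$-\varepsilon\frac{g(\hat v^R)}\mu+C\varepsilon^2(A+D)\ \le\ -\frac{\varepsilon D}{20}+4\varepsilon\gamma(A+D)+\varepsilon\nu.\tag{9}$$

*The term $\Theta$.* We claim that its contribution is at most
$$\sum_{j=0}^R\beta_j\Big(2\kappa\Big(D+\sum_{i<j}A_i+\nu\Big)-A_j\Big).\tag{10}$$
If the action that builds level $j$ is available, its rate $\Gamma^j$ cancels the denominator in $\Theta$. Then (8) bounds the new mass, and the deeper masses drop to zero. The factor $2$ covers the halving of $\mu$ in (d); if $\mu$ is lowered further, the new $A_0$ is zero.

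If that action is unavailable, or if $j=R$, then no arc has been updated since level $j$ was built. In this case (8) still holds, so the $j$th summand is nonnegative. This proves the claim.

In (10), the coefficient of $A_i$ is at most $-\beta_i/2\le-5\varepsilon\gamma$. The coefficient of $D+\nu$ is at most $3\kappa\beta_0=\varepsilon/40$. Adding (9), the contribution of $\Phi+\Theta$ is at most
$$-\varepsilon\gamma(A+D)+2\varepsilon\nu.$$

*The term $L$ and the work.* Updates occur at rate at most $A+D$, and each raises $L$ by at most $\Gamma R$. A nonempty $S_j$ is emptied at rate at least $\Gamma^{j-1}$. So $L$ contributes at most
$$\Gamma R(A+D)-\sum_{j=1}^R\Gamma^j|S_j|.$$
The work contributes at most $A+D$ from (a) and (b), and at most $D$ from failed tests. Builds contribute at most $\sum_{j=1}^R\Gamma^j|S_j|$, where for $j=R$ we use $\Lambda\le\Gamma^R$. Together with $L$, this is at most $(\Gamma R+2)(A+D)$.

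Since $\eta(\Gamma R+2)\le\varepsilon\gamma$, the full total is at most $2\varepsilon\nu$. Divide by $\Lambda\ge1$. □

**Theorem 12 (Bounded range).** *If $U\le m$, an algorithm using $m^{1+o(1)}$ operations returns a feasible point of (1), which is optimal with probability at least $3/4$.*

*Proof.* Run the algorithm until it finishes, or $\Phi$ exceeds $m^2$, or $m^2$ rounds have passed. We have $\Psi\ge0$ throughout, and $\Psi=O(m\log m)$ initially. Summing Lemma 11 bounds the expectation of the final $\Phi$ plus $\eta$ times the total work by $O(m\log m)$. Thus $\Phi$ exceeds $m^2$ with probability $o(1)$. The expected work, and with it the expected number $N$ of updates, is $m^{1+o(1)}$.

Next we count phases. By the choice of $\mu$, each phase opens in one of three states.

1. The description is nonempty. Lemma 10 bounds the number of these phases.
2. Some $b_e$ is at least $\mu/m^6$. By (7), one value of $b_e$ can serve for only $O(\log m)$ phases.
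3. Some label has absolute value exactly $\mu/m^6$. Then the phase contains an update, or it is the last phase, or the next call begins with an active label.

So the expected number of phases is $m^{1+o(1)}$.

Each unit of work takes $m^{o(1)}$ amortized expected time. The remaining time goes to initialization, finishing, passed tests and openings. A passed test or an opening routes one description together with the arcs updated in one phase. By Lemma 10, these take $m^{1+o(1)}$ expected time in total.

In particular, the limit of $m^2$ rounds is reached with probability $o(1)$. Abort after ten times the bound on the expected time, check the output for feasibility, and return $0$ if either step fails. □

## 3 Cleanup

We remove the bound on $U$ by proximity scaling, in the manner of [HS90]. Write $\varphi(x)=\sum_e\varphi_e(x_e)$.

**Lemma 13 (Proximity).** *Let $x$ minimize $\varphi$ over the feasible points of $X\cap s\mathbb Z^E$. Some minimizer over the feasible points of $X\cap\frac s2\mathbb Z^E$ is within $ms/2$ of $x$ in every coordinate. If the domains are real intervals and the costs are continuous, some minimizer over $X$ is within $ms$ of $x$.*

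*Proof.* Choose a minimizer $x'$ of the finer problem that is closest to $x$ in $\ell_1$. Decompose $x'-x=\sum_it_i\chi_i$ into at most $m$ sign-compatible vectors $\chi_i\in X\cap\{0,\pm1\}^E$, with $t_i>0$.

Suppose $t_i\ge s$. Then $x+s\chi_i$ and $x'-s\chi_i$ lie coordinatewise between $x$ and $x'$. Convexity gives
$$\varphi(x+s\chi_i)+\varphi(x'-s\chi_i)\le\varphi(x)+\varphi(x').$$
Since $\varphi(x+s\chi_i)\ge\varphi(x)$, the point $x'-s\chi_i$ is a closer minimizer, which is a contradiction. So every $t_i<s$. In the lattice case each $t_i$ is a multiple of $s/2$, and hence equals $s/2$. □

Start with a power of two $s\in(U,2U]$, for which $x=0$ is the only feasible lattice point. Given the optimum $x$ at scale $s\ge2$, apply Theorem 12 to the convex functions
$$k\longmapsto\varphi_e(x_e+ks/2),\qquad k\in\mathbb Z,\quad |k|\le m,\quad x_e+ks/2\in I_e.$$
By Lemma 13, an optimum of this instance gives an optimum at scale $s/2$. Repeat each call $O(\log(\delta^{-1}\log U))$ times and keep the cheapest output. All $O(\log U)$ scales then succeed with probability at least $1-\delta$. This proves Theorem 1.

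For Corollary 2, apply Theorem 1 on the grid of spacing $\alpha/m$ and use the second part of Lemma 13.
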